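\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Binom}
\DeclareMathOperator{\Poi}{Poisson}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\val}{val}

\title{A Poisson law for black box attacks with few epochs of queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much security hidden randomness can give a high-dimensional classifier against an attacker who queries it in $k$ adaptive epochs. If the classifier has error rate $\eps$, the best achievable bound on the attacker's success probability is $\Pr[\Poi(\ln(1/\eps))\le k]$. On $d$-dimensional Gaussian data, a single attack comes arbitrarily close to this value against every classifier, using $\tilde O(d)$ label queries and a perturbation of constant norm. Earlier universal attacks need a number of epochs polynomial in $d$. Conversely, we construct a keyed random ensemble that holds every attacker arbitrarily close to the same value, even with $2^{d^{\Omega(1)}}$ queries per epoch and perturbations of norm $d^{0.49}$. Its security is unconditional, and it has a short key if one-way functions exist. The same law holds for every isotropic log-concave distribution and for the Boolean cube.
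\end{abstract}

\section{Introduction}

Small perturbations of the input can make an accurate classifier fail \cite{SZS14}, and an attacker can find them from output labels alone. Substitute model attacks do this with a handful of epochs, each a large batch of queries \cite{PMG17}. Decision-based attacks use thousands of queries, each chosen after the previous answer \cite{BRB18}.

For many data distributions the perturbations must exist. By concentration of measure, an error region of probability $\eps$ lies close to almost every input \cite{GMF18,FFF18,MDM19}. For standard Gaussian data in $\R^d$ the distance is $O(\sqrt{\log(1/\eps)})$, while the inputs have norm about $\sqrt d$. A defender with a nonzero error rate can therefore only hope that nearby errors are hard to find.

Shi, Hsu and Bishop \cite{SHB19} proposed to obtain this hardness from a secret key, against attackers limited to a constant number of epochs. Their guarantee for a random ensemble covers one epoch and rests on an unproved assumption about transfer attacks. For ten epochs they give experimental evidence. This leaves the basic question about their model open: what security can a keyed classifier have against $k$ epochs?

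Other work does not answer it. Garg et al.\ \cite{GJMM20} separate the existence of adversarial examples from their discovery, on tasks whose inputs carry digital signatures. G{\l}uch and Urbanke \cite{GU21} prove lower bounds on the total number of queries, such as $\Omega(d)$ for a random spherical cap. On the attack side, polynomially many queries reach any noticeable error region under product distributions \cite{MM19,EMM20} and under the Gaussian distribution \cite{BEMN25}. These universal attacks are the closest results to ours. They process the coordinates in sequence, so their number of epochs grows polynomially with $d$. Etesami, Mahloujifar and Mahmoody \cite{EMM20} also prove an exponential lower bound for nonadaptive algorithms. To our knowledge, the range between these extremes has been open.

We show that the answer, as $d\to\infty$, is
\[
\pi_k(\eps):=\eps\sum_{i=0}^k\frac{\ln^i(1/\eps)}{i!}=\Pr\bigl[\Poi(\ln(1/\eps))\le k\bigr].
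\]
One attack achieves this success probability against all classifiers with error rate $\eps$, and a keyed ensemble allows no more. The value is the same for all query budgets from nearly linear to $\exp(d^{o(1)})$, and for all radii from barely unbounded to nearly $\sqrt d$. Thus hidden randomness does separate existence from discovery on public Gaussian data, without any assumption. The separation lasts for about $\ln(1/\eps)$ epochs, and no design makes it last longer.

The attack combines several known ideas. It uses triangular transport maps, as \cite{BEMN25} does, but runs them in the direction that can be evaluated in parallel. That asymmetry is familiar from autoregressive flows \cite{PPM17}, and parallel samplers also evaluate all conditionals along a candidate at once \cite{AGR24}. The maps act as resampling oracles in the sense of \cite{MT10,HV15}. A Poisson number of steps arises in nested sampling and splitting \cite{Ski06,GHM11,HS14}, where a conditional sampler is assumed; here each step must be a short move computed in one epoch. Our nested sets are a version of the rising sun decomposition \cite{KLS05} and of Doob's maximal identity \cite{NY06}. The ensemble is built from locality-sensitive hashes in the style of \cite{DIIM04}. It reveals one secret per epoch, as do the hard instances in parallel optimization and sampling \cite{Nem94,ZWS24}.

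\section{Preliminaries}

A classifier $F$ maps inputs to labels, and may abstain by returning $\omega$. Let $\mu$ be the distribution of the inputs under attack, and let $S$ be the set of inputs on which $F$ gives an answer the attacker wants. If the true label is $y$, this is the error region $S=\{q:F(q)\notin\{y,\omega\}\}$. For an attack with target label $t$, it is $F^{-1}(t)$. All sets and maps are Borel.

We write $\|\cdot\|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure in any dimension. Its one-dimensional density and distribution function are $\varphi$ and $\Phi$. A distribution is isotropic if it has mean zero and identity covariance. The Poincar\'e constant $C_P(\mu)$ is the least $C$ such that $\Var_\mu u\le C\,\E_\mu\|\nabla u\|^2$ for all locally Lipschitz $u$. It equals $1$ for $\gamma$. For isotropic log-concave distributions it is $O(\log d)$ \cite{Kla23}, and $O(1)$ by recent work (see \cite{BK26} and the concurrent papers cited there). Our proofs use neither of these two bounds. The notation $\tilde O$ hides logarithmic factors, and we put $\lambda=\ln(1/\eps)$ throughout.

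\subsection{Threat model}

A \emph{keyed classifier} is a distribution over deterministic classifiers. The adversary knows this distribution and knows $\mu$, but does not see which classifier was drawn. Its running time is unrestricted unless we say otherwise.

\begin{definition}[Security challenge]
A \emph{$(k,Q,R)$-adversary} receives a challenge point $x$. In each of $k$ epochs it submits at most $Q$ arbitrary points and then receives their labels. It finally outputs a point $x'$ within distance $R$ of $x$, which it need not have queried. It \emph{wins} if $x'\in S$.
\end{definition}

\begin{definition}[Value of the challenge]
The best security available at error rate $\eps$ is
\[
\val(\mu,\eps;k,Q,R)=\inf_F\ \sup_{\mathcal A}\ \Pr[\mathcal A\text{ wins}].
\]
Here $F$ ranges over keyed classifiers with $\mu(S)\ge\eps$ for every key, $\mathcal A$ ranges over $(k,Q,R)$-adversaries, and $x\sim\mu$ is independent of the key.
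\end{definition}

Challenge points that already lie in $S$ count as wins. Doing nothing therefore achieves $\pi_0(\eps)=\eps$.

\subsection{Random tables and short keys}

The key of our construction is an infinite table of independent random bits, of which one evaluation reads polynomially many. We prove security for this table. If one-way functions exist, the table can be replaced by a pseudorandom function \cite{GGM86,HILL99}. This gives a polynomial-time classifier with a short key, and changes the success probability of any polynomial-time adversary by a negligible amount.

\subsection{Random binary classifiers}

Let $\kappa$ be the power of two in $(1/(2\sqrt d),1/\sqrt d\,]$. The construction first rounds its input to the lattice $\Gamma=\kappa\mathbb Z^d$, which moves it by at most $1/2$.

\begin{definition}[Random tree]
Let $\ell\ge\kappa$ be a power of two. The nodes of a \emph{random tree of scale $\ell$ and depth $D$} are the integer sequences of length at most $D$. Each internal node carries a \emph{split}, consisting of a uniform $w\in\{\pm1\}^d$ and a uniform $b\in\kappa\mathbb Z\cap[0,\ell)$. It sends $q\in\Gamma$ to the child with index $\lfloor(\langle w,q\rangle+b)/\ell\rfloor$. Each leaf carries a uniform sign. All these choices are independent.
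\end{definition}

\begin{definition}[Random binary classifier]
Take $s$ independent random trees, and let $V(q)$ be the sum of the signs at the leaves reached by $q$. Given $p\in(0,1)$, let $\vartheta$ be the largest integer for which $p':=\Pr[V(q)\ge\vartheta]$ is at least $p$. The \emph{random binary classifier} is $h(q)=\1[V(q)\ge\vartheta]$.
\end{definition}

For every $q$, the vote $V(q)$ is a sum of $s$ independent uniform signs. So $p'$ does not depend on $q$, and $p\le p'\le p+s^{-1/2}$.

\subsection{Main construction}

The ensemble applies $m$ random binary classifiers at geometrically decreasing scales.

\begin{construction}[Multiscale random ensemble]\label{con:main}
Given positive integers $m,k,Q$, a number $p\in(0,1)$ and a tolerance $\eta\in(0,1/2]$:
\begin{itemize}
\item Put $\beta=\eta/(2m)$, $\zeta=\ln(8(k+1)Q/\beta)$ and $u=\lceil d\ln(5d)+\zeta\rceil$.
\item Let $s$ be the least odd integer with $s\ge(40u/\beta)^2$, and let $D=\lceil10k\ln(12Q)+10\ln(es)\rceil$.
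\item Let $L$ be the least power of two with $L\ge2048D\zeta/\beta^2$. Let $r_0$ be the largest power of two with $r_0\le\sqrt d$, and put $r_j=r_0/L^j$.
\item For $j=1,\dots,m$, draw an independent random binary classifier $h_j$ with parameters $s,D,p$ and scale $\ell_j=r_{j-1}/4$.
\end{itemize}
On a rounded input $q$, output the least $j$ with $h_j(q)=0$, or \emph{accept} if there is none. Let $S$ be the set of accepted inputs.
\end{construction}

The ratio between consecutive scales satisfies
\begin{equation}\label{eq:L}
L=O\bigl(km^2\eta^{-2}\log^2(kQdm/\eta)\bigr).
\end{equation}
Reporting the index $j$ only helps the adversary. Our bounds therefore also hold for the binary classifier that reveals only whether $q\in S$.

\section{Security results}

\begin{theorem}[Poisson law]\label{thm:law}
Fix $\eps\in(0,1/2]$, $k\ge1$ and $c>0$. For each $d$, let $\mu_d$ be an isotropic log-concave distribution on $\R^d$. Suppose that
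\[
d^{1+c}\le Q_d\le\exp(d^{o(1)}),\qquad R_d/\sqrt{C_P(\mu_d)}\to\infty,\qquad R_d\le d^{1/2-c}.
\]
Then
\[
\lim_{d\to\infty}\val(\mu_d,\eps;k,Q_d,R_d)=\pi_k(\eps).
\]
The same limit holds for the uniform distribution on $\{\pm1\}^d$ with Hamming distance, provided that $d^{3+c}\le Q_d\le\exp(d^{o(1)})$, $R_d/\sqrt d\to\infty$ and $R_d\le d^{1-c}$.
\end{theorem}

This follows from two nonasymptotic results. The first is the attack.

\begin{theorem}[Universal attack]\label{thm:attack}
Let $\eps,\eta\in(0,1/2]$ and $k,m\ge1$. Put $p=\eps^{1/m}$ and
\[
P_{k,m}=\eps\sum_{r=0}^k\binom{m+r-1}{r}(1-p)^r,\qquad
\Lambda=\ln\frac1{\eps\eta}+k\ln\frac1{1-p}.
\]
In each case below there is one $(k,Q,R)$-adversary that, for every $S$ with $\mu(S)\ge\eps$, wins on $x\sim\mu$ with probability at least $P_{k,m}-\eta$.
\begin{enumerate}
\item[(a)] $\mu$ is the standard Gaussian on $\R^d$, with $Q=\tilde O(d/(\eps\eta)^4)$ and $R=O(\sqrt\Lambda)$.
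\item[(b)] $\mu$ has a log-concave density on $\R^d$, with the same $Q$ and $R=O(\sqrt{C_P(\mu)\Lambda}/(\eps\eta))$.
\item[(c)] $\mu$ is any product distribution on $\R^d$, with $Q=\tilde O(d^3/(\eps\eta)^2)$ and Hamming radius $R=O(\sqrt{d\Lambda\log(1/(\eps\eta))})$.
\end{enumerate}
Moreover, $P_{k,m}\ge\pi_k(\eps)-\lambda^2/(2m)$.
\end{theorem}

In (a) and (c) the adversary runs in polynomial time, if real arithmetic and one-dimensional sampling, Gaussian integration and monotone inversion have unit cost. In (b) we bound only the queries. The second result is the security of the ensemble, which holds for every challenge point.

\begin{theorem}[Security of the ensemble]\label{thm:secure}
In Construction~\ref{con:main}, suppose that $R:=\sqrt d/(4L^m)\ge1$. For every $x\in\R^d$, every $(k,Q,R)$-adversary wins with probability at most
\[
\Pr[\Bin(m,1-p)\le k]+\eta .
\]
Also, let $X,X'$ be independent samples from any distribution $\mu$. Over the choice of key,
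\[
p^m\le\E\,\mu(S)\le p^m+1/d,\qquad \Var\mu(S)\le\Pr\bigl[\|X-X'\|<\sqrt d\,\bigr]+1/d .
\]
\end{theorem}

Fix $k,m,p,\eta$. By \eqref{eq:L}, the choice $Q=\lceil d^{\log d}\rceil$ protects a radius of $\sqrt d/\mathrm{polylog}(d)$ against all polynomial query budgets. The choice $Q=\lceil 2^{d^c}\rceil$, for small enough $c>0$, protects a radius of $d^{0.49}$. On Gaussian data, most challenge points are nevertheless within constant distance of $S$.

We outline the arguments here and prove them in Appendix~\ref{sec:proofs}. Suppose a Gaussian point misses $S$. Passing each coordinate through its conditional distribution function, given the earlier coordinates and the miss, and then through $\Phi^{-1}$, produces a fresh Gaussian point at constant distance. This map needs only the conditional probabilities of $S$ along prefixes of the original point, and these can all be estimated in one epoch. Each epoch thus buys a new attempt, so about $1/\eps$ epochs suffice.

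To do better, the attack keeps the most promising prefix and refreshes only the rest. We construct nested sets $E_0\supset\dots\supset E_m$ of measures $1,p,\dots,p^m$, such that one epoch turns a sample of $E_j\setminus E_{j+1}$ into a sample of $E_j$. The number of epochs is then negative binomial, and it tends to $\Poi(\lambda)$ as $m$ grows. The moves compose into a single triangular map, so their total length grows like $\sqrt k$.

For the ensemble, suppose that $h_j(x)=0$. Until the adversary has probed $h_j$ near $x$, every point it submits within distance $r_j$ of $x$ is also rejected by $h_j$. Such points never reach the finer levels, and we show that more distant queries are of no use against those levels. Each level that rejects $x$ therefore costs an epoch. The number of such levels is binomial, and it too tends to $\Poi(\lambda)$ when $p^m=\eps$.

\section{Consequences}

\subsection{The number of epochs}

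Table~\ref{tab:values} evaluates the limit in Theorem~\ref{thm:law}. For example, ten epochs, the budget of the benchmark in \cite{SHB19}, raise an error rate of $1\%$ to $99\%$ for every classifier.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$\eps$ & $k=1$ & $k=2$ & $k=3$ & $k=5$ & $k=10$\\
\midrule
$0.1$ & $0.330$ & $0.595$ & $0.799$ & $0.970$ & $>0.999$\\
$0.01$ & $0.056$ & $0.162$ & $0.325$ & $0.685$ & $0.992$\\
$0.001$ & $0.008$ & $0.032$ & $0.087$ & $0.313$ & $0.908$\\
\bottomrule
\end{tabular}
\caption{The limiting success probability $\pi_k(\eps)$, computed from the formula.}
\label{tab:values}
\end{table}

Using few epochs costs only a constant factor in the size of the perturbation.

\begin{corollary}\label{cor:radius}
On Gaussian data, $O(\log(1/(\eps\eta)))$ epochs of $\tilde O(d/(\eps\eta)^4)$ queries reach any set of measure at least $\eps$ with probability $1-2\eta$, within distance $O(\sqrt{\log(1/(\eps\eta))})$.
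\end{corollary}

\begin{proof}
Take $m=\lceil\log_2(1/\eps)\rceil$ and $k=3m+\lceil8\ln(1/\eta)\rceil$ in Theorem~\ref{thm:attack}(a). Then $1/2\le p\le2^{-1/2}$, so $\Lambda=O(\log(1/(\eps\eta)))$. Also $P_{k,m}=\Pr[\Bin(m+k,p)\ge m]$, which is at least $1-\eta$ by Hoeffding's inequality.
\end{proof}

For small $\eps$ and $\eta$, a halfspace shows that this order of radius is needed even with white-box access. The dependence of $Q$ on $d$ is optimal up to logarithms. Indeed, let $S$ be a halfspace of measure $\eps$ with a random unit normal. For fixed $x$ and fixed coins, the adversary has at most $2^{kQ}$ possible perturbations. If $kQR^2=o(d)$, a union bound shows that with high probability all of them have inner product $o(1)$ with the normal. The adversary then wins with probability at most $\eps+o(1)$.

\subsection{The number of classes}

Shi, Hsu and Bishop expected security to improve with the number of classes. For targeted attacks, the gain in epochs is logarithmic.

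\begin{corollary}\label{cor:classes}
Fix $N=2^m$, and let $R\ge1$ be as in Theorem~\ref{thm:secure}. There is a keyed classifier with $N$ classes, whose Gaussian measures tend to $1/N$ in probability as $d\to\infty$, with the following property. For every challenge point and target class, every $(k,Q,R)$-adversary wins with probability at most $\Pr[\Bin(m,1/2)\le k]+\eta$.
\end{corollary}

\begin{proof}
For each binary string $v$ of length $j-1<m$, draw an independent random binary classifier $h_v$ of scale $\ell_j$ with $p=1/2$. Define the label $y\in\{0,1\}^m$ of $q$ by $y_j=h_{y_{<j}}(q)$. Since $s$ is odd, $h_v$ and $1-h_v$ have the same law. So for a target $t$, the functions $\1[h_{t_{<j}}(q)=t_j]$ form an instance of Construction~\ref{con:main} whose accepted set is class $t$. The full label of $q$ is determined by the output of this instance and by the classifiers off the path to $t$. Those are independent of the instance, so the adversary can simulate them. Now apply Theorem~\ref{thm:secure}.
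\end{proof}

For large $N$ this classifier withstands about $\frac12\log_2N\approx0.72\ln N$ epochs. By Theorem~\ref{thm:attack}, no classifier protects a class of measure $1/N$ for much more than $\ln N$ epochs.

\section{Discussion}

On the distributions we treat, the protection that a key can give against bounded-epoch attacks is determined by the clean error rate. Ensembling, output coding and abstention can move the limit $\pi_k(\eps)$ only by lowering $\eps$. Dividing $\eps$ by $e$ buys about one more epoch.

Theorem~\ref{thm:secure} shows how well a region of given measure can be hidden. It does not protect an arbitrary trained model, whose errors may be much easier to find. The constants in both directions are large, and we have run no experiments. Servers that keep state or use fresh randomness for each query are outside the model. Finally, Theorem~\ref{thm:law} keeps $\eps$ fixed. For Gaussian data, $\eps=1/\mathrm{poly}(d)$ and a large enough polynomial $Q$, Theorems~\ref{thm:attack} and~\ref{thm:secure} place the required number of epochs between $\Omega(\log d/\log\log d)$ and $O(\log d)$.

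\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Triangular maps}

Write $\gamma_A$ for $\gamma$ conditioned on a set $A$ of positive measure. Call a map \emph{triangular} if, whenever two points of its domain first differ in coordinate $i$, their images first differ in coordinate $i$ and in the same direction. Restrictions, inverses and compositions of triangular maps are triangular.

The Knothe--Rosenblatt map of $A$ is
\[
U_A(z)_i=\Phi^{-1}\Bigl(\Pr_{Z\sim\gamma_A}[Z_i\le z_i\mid Z_{<i}=z_{<i}]\Bigr).
\]
It sends $\gamma_A$ to $\gamma$, and it is triangular outside a $\gamma_A$-null set (see \cite{BKM05}). We ignore null sets from now on. If a triangular map $\Psi$ sends $\gamma_A$ to $\gamma_B$, then
\begin{equation}\label{eq:unique}
U_B\circ\Psi=U_A .
\end{equation}
Indeed, $z_{<i}$ and $\Psi(z)_{<i}$ determine each other. Given them, $\Psi(z)_i$ is a strictly increasing function of $z_i$, so the two coordinates have the same conditional quantile.

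The next lemma is an exponential form of the transport inequalities in \cite{Mau91,Tal96}.

\begin{lemma}\label{lem:transport}
Let $z\sim\gamma_A$ and $\alpha_i=\E[\sgn z_i\mid z_{<i}]$. For $t>0$, each of $\|U_A(z)-z\|^2$ and $\sum_i\alpha_i^2$ exceeds $4\ln(1/\gamma(A))+8t$ with probability at most $e^{-t}$.
\end{lemma}

\begin{proof}
Let $\rho_i\varphi$ be the conditional density of $z_i$ given $z_{<i}$. Then $\prod_i\rho_i(z_i)=1/\gamma(A)$ almost surely. Fix $z_{<i}$, and let $U(v)$ be the $i$th coordinate of $U_A$ when $z_i=v$. On the interval where $U$ is finite, it is locally absolutely continuous and $\rho_i(v)\varphi(v)=\varphi(U(v))U'(v)$. Integrating over that interval gives
\begin{align*}
\E\bigl[\rho_i^{-1/2}e^{(U(z_i)-z_i)^2/8}\mid z_{<i}\bigr]
&=\int\sqrt{\varphi(v)\varphi(U)U'}\;e^{(U-v)^2/8}\,dv\\
&=\int\varphi\Bigl(\frac{v+U}2\Bigr)\sqrt{U'}\,dv
\le\int\varphi\Bigl(\frac{v+U}2\Bigr)\frac{1+U'}2\,dv\le1 .
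\end{align*}
Cauchy--Schwarz on each half of the line gives
\[
\E\bigl[\rho_i^{-1/2}\mid z_{<i}\bigr]=\int\sqrt{\rho_i}\,\varphi\le\frac{\sqrt{1+\alpha_i}+\sqrt{1-\alpha_i}}2\le e^{-\alpha_i^2/8}.
\]
Iterating over $i$ shows that $e^{\|U_A(z)-z\|^2/8}$ and $e^{\sum_i\alpha_i^2/8}$ both have mean at most $\gamma(A)^{-1/2}$. Markov's inequality finishes the proof.
\end{proof}

\subsection{An exact attack on a substitute}

A \emph{substitute} is a function $g:\R^n\to[0,1]$ of the form
\[
g(z)=\eps+\sum_{i=1}^nc_i(z_{<i})\,\psi(z_i),
\]
where the $c_i$ are bounded and $\psi$ is a known bounded, odd, nondecreasing function. Its \emph{profile} at $z$ is the list of numbers $c_i(z_{<i})$. We will later build substitutes for $\1_S$ whose profile at any point takes one epoch to compute. First we attack a substitute exactly.

Append one Gaussian coordinate, and put
\[
G=\{z\in\R^{n+1}:\Phi(z_{n+1})\le g(z_{\le n})\},\qquad M_i=\gamma(G\mid z_{\le i}).
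\]
Thus $M_0=\eps$, $M_i$ is the $i$th partial sum of $g$ for $i\le n$, and $M_{n+1}=\1_G$. For fixed $z_{<i}$, the function $M_i(z_{<i},\cdot)$ is monotone. We regard a constant function as nondecreasing.

Let $H_i(z_{\le i})$ be the Gaussian average of this function over $[z_i,\infty)$ if it is nondecreasing, and over $(-\infty,z_i]$ otherwise. Then $H_i\ge M_i$. As a function of $z_i$, $H_i$ is continuous and monotone, and it tends to $M_{i-1}$ as the half-line grows to $\R$. Put $H_0=\eps$. For $a\in[\eps,1]$ let
\[
\tau_a=\min\{i:H_i\ge a\},\qquad E(a)=\{\tau_a<\infty\}.
\]
These sets decrease with $a$, and they contain $G$ because $H_{n+1}\ge\1_G$.

\begin{lemma}\label{lem:sun}
The conditional probability $K_i^a=\gamma(E(a)\mid z_{\le i})$ equals $1$ if $\tau_a\le i$, and equals $M_i/a$ otherwise. In particular, $\gamma(E(a))=\eps/a$ and $E(1)=G$ up to a null set.
\end{lemma}

\begin{proof}
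The case $a=\eps$ is trivial, so let $a>\eps$. Fix a prefix $z_{<l}$ with $\tau_a\ge l$. Then $M_{l-1}\le H_{l-1}<a$. So the set of $z_l$ with $H_l\ge a$ is either empty or a proper closed half-line. By continuity, $H_l=a$ at its endpoint. This says that $M_l$ has average exactly $a$ over the half-line. Hence
\[
\gamma(G\cap\{\tau_a=l\}\mid z_{<l})=a\,\gamma(\tau_a=l\mid z_{<l}).
\]
Condition on a prefix $z_{\le i}$ with $\tau_a>i$, and sum over $l>i$. Since $G\subseteq E(a)$, the result is $M_i=aK_i^a$.
\end{proof}

\begin{lemma}\label{lem:refresh}
Let $\eps\le a<a'\le1$, $E=E(a)$ and $B=E(a)\setminus E(a')$. The triangular map $T=U_E^{-1}\circ U_B$ sends $\gamma_B$ to $\gamma_E$, and $T(z)$ can be computed from $z$ and the profile at $z$.
\end{lemma}

\begin{proof}
Only the last claim needs proof. The coordinate $T(z)_i$ is obtained by matching the quantiles of two laws on $\R$. The source has density
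\[
\frac{K_i^a-K_i^{a'}}{K_{i-1}^a-K_{i-1}^{a'}}\,\varphi\quad\text{at the prefix }z_{<i},
\]
and the target has density $(K_i^a/K_{i-1}^a)\varphi$ at the prefix $T(z)_{<i}$. By Lemma~\ref{lem:sun}, $z$ and its profile determine both expressions at the prefix $z_{<i}$. We show that no other prefix has to be evaluated.

Suppose that $i\le\tau_a(z)$ and, by induction, that $T(z)_{<i}=z_{<i}$. Let $I=\{v:H_i(z_{<i},v)\ge a\}$, which is empty or a half-line. Outside $I$, Lemma~\ref{lem:sun} shows that both densities equal $(M_i/M_{i-1})\varphi$. Quantile matching therefore fixes the points outside $I$ and maps $I$ into itself. So $T(z)_i=z_i$ for $i<\tau_a(z)$, and $T(z)_i\in I$ for $i=\tau_a(z)$.

It follows that $\tau_a(T(z))=\tau_a(z)$. For every later $i$, the target has $K_i^a=K_{i-1}^a=1$, so its density is $\varphi$.
\end{proof}

\begin{lemma}\label{lem:core}
Let $p,P_{k,m},\Lambda$ be as in Theorem~\ref{thm:attack}. There is an algorithm that takes $z\sim\gamma$ in $\R^n$, evaluates at most $k$ profiles of a substitute $g$, and returns a point $z'$. There is an event of probability exactly $P_{k,m}$, conditioned on which:
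\begin{enumerate}
\item[(i)] $z'$ has density $g/\eps$ with respect to $\gamma$;
\item[(ii)] with probability at least $1-\eta/4$, we have $\|z'-z\|=O(\sqrt\Lambda)$, and the signs of $z$ and $z'$ differ in $O(\sqrt{n\Lambda})$ coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
Append a Gaussian coordinate to $z$ to form $z^0$; it is dropped at the end. For $0\le j\le m$ put $E_j=E(\eps/p^j)$. Then $\gamma(E_j)=p^j$ and $E_m=G$. The \emph{level} of a point is the largest $j$ such that it lies in $E_j$, and it is determined by the point and its profile. Let $T_j$ be the map of Lemma~\ref{lem:refresh} from $E_j\setminus E_{j+1}$ to $E_j$.

For $r=0,\dots,k-1$, the algorithm evaluates the profile at $z^r$ and finds its level $j_r$. If $j_r=m$ it stops, and otherwise it sets $z^{r+1}=T_{j_r}(z^r)$. It returns the last point constructed. The event in the statement is that this point lies in $G$.

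Put $j_{-1}=0$. Conditioned on $j_0,\dots,j_{r-1}$, the point $z^r$ has law $\gamma_{E_{j_{r-1}}}$. This follows by induction: further conditioning on $j_r=j<m$ gives the law $\gamma_{E_j\setminus E_{j+1}}$, which $T_j$ sends to $\gamma_{E_j}$.

Fix $r\le k$ and a sequence $0\le j_0\le\dots\le j_{r-1}<m$. Let $A$ be the set of starting points that produce these levels and then $j_r=m$. By the previous paragraph,
\[
\gamma(A)=p^{m-j_{r-1}}\prod_{i=0}^{r-1}p^{j_i-j_{i-1}}(1-p)=\eps(1-p)^r,
\]
and $z^r$ has law $\gamma_G$ conditioned on $A$. There are $\binom{m+r-1}{r}$ such sequences. This gives the probability $P_{k,m}$ and proves (i).

For (ii), condition on one such $A$, and write $z=z^0$ and $z'=z^r$. The map $z\mapsto z'$ is a composition of triangular maps, and it sends $\gamma_A$ to $\gamma_G$. By \eqref{eq:unique}, $U_A(z)=U_G(z')$, so
\[
\|z'-z\|\le\|U_A(z)-z\|+\|U_G(z')-z'\|.
\]
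Both $\ln(1/\gamma(A))$ and $\ln(1/\gamma(G))$ are at most $\Lambda$. Put $t=\ln(20/\eta)=O(\Lambda)$. By Lemma~\ref{lem:transport}, the right side is $O(\sqrt\Lambda)$ except with probability $2e^{-t}$.

Let $\alpha_i,\alpha_i'$ be the conditional means of $\sgn z_i,\sgn z_i'$ given $z_{<i}$, or equivalently given $z'_{<i}$. Both signs are nondecreasing functions of $z_i$, so they differ with conditional probability $q_i=|\alpha_i-\alpha_i'|/2$. Lemma~\ref{lem:transport} and Cauchy--Schwarz give $\sum_iq_i=O(\sqrt{n\Lambda})$, except with probability $2e^{-t}$. By Lemma~\ref{lem:count}, the number of sign changes is at most $2\sum_iq_i+\min(t,n+1)=O(\sqrt{n\Lambda})$, except with further probability $e^{-t}$. The exceptions total $5e^{-t}=\eta/4$.
\end{proof}

Consequently, for any $f:\R^n\to\{0,1\}$, the output satisfies both $f(z')=1$ and the bounds in (ii) with probability at least
\begin{equation}\label{eq:win}
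P_{k,m}-\eta/4-\E[g(1-f)]/\eps .
\end{equation}
If $f$ and $g$ depend on random choices that are independent of $z$, we may average this bound over them. It remains to build substitutes with small $\E[g(1-f)]$.

\subsection{Building substitutes from queries}

\begin{lemma}\label{lem:gauss}
There is an adversary with the resources of Theorem~\ref{thm:attack}(a) that, for every $S\subseteq\R^d$, wins on $x\sim\gamma$ with probability at least
\[
P_{k,m}-\eta/2-(\eps-\gamma(S))_+/\eps .
\]
\end{lemma}

\begin{proof}
Put $\xi=\eps\eta/28$, $\delta=\xi^2/\sqrt d$, $\nu=1+2\ln(d/(\delta\xi^2))$ and $\theta=\xi^2/\nu$. Conditional expectations and martingales below are taken with the adversary's auxiliary choices fixed. Error bounds are averaged over those choices.

\emph{Rounding.} Partition $\R^d$ by a uniformly shifted grid of side $\delta$. Give each cell an independent representative, drawn from $\gamma$ conditioned on the cell and sampled when first needed. Let $\bar y$ be the representative of the cell of $y$, so that $\|\bar y-y\|\le1$. Put $f(y)=\1_S(\bar y)$. Given the shift, $f_0=\int f\,d\gamma$ has mean $\gamma(S)$. Its variance is at most the largest measure of a cell, which is at most $\delta\le\xi^2$. Therefore
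\begin{equation}\label{eq:start}
\E(\eps-f_0)_+\le(\eps-\gamma(S))_++\xi .
\end{equation}

\emph{Lifting.} Put $\sigma_j^2=(1-\theta)^j$, and let $J$ be the least integer with $\sigma_J\le\delta\xi^2/d$. Then $J\theta\le\nu$. Let $n=d(J+1)$, and split $z\in\R^n$ into blocks $Z^1,\dots,Z^{J+1}\in\R^d$. Define
\[
Y_j=\sum_{l=1}^j\sqrt\theta\,\sigma_{l-1}Z^l,\qquad X=Y_J+\sigma_JZ^{J+1}.
\]
The squared coefficients in $X$ sum to $1$. So $z\mapsto X(z)$ is $1$-Lipschitz and sends $\gamma$ to $\gamma$. The adversary samples a Gaussian $z$ conditioned on $X(z)=x$, which makes $z\sim\gamma$ overall.

Let $f_j=\E[f(X)\mid Z^1,\dots,Z^j]$. The shifted grid separates two points with probability at most their $\ell_1$ distance divided by $\delta$. Hence
\begin{equation}\label{eq:end}
\E(f(X)-f_J)^2\le\E(f(X)-f(Y_J))^2\le d\sigma_J/\delta\le\xi^2 .
\end{equation}

\emph{Linearizing.} Let $v_j(y)=\E[f(y+\sigma_{j-1}W)W]$ for $W\sim\gamma$. Bessel's inequality gives $\|v_j\|\le1$. Given $Y_{j-1}$, we have $X=Y_{j-1}+\sigma_{j-1}W$, where $W=\sqrt\theta Z^j+\sqrt{1-\theta}\,W'$ and $W'$ is an independent Gaussian. Expand $f(X)$ in Hermite polynomials of $W$. Averaging over $W'$ turns the degree $l$ component into $\theta^{l/2}$ times the same polynomial in $Z^j$. So
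\[
f_j-f_{j-1}-\sqrt\theta\,\langle v_j(Y_{j-1}),Z^j\rangle
\]
contains only degrees $l\ge2$, and has $L^2$ norm at most $\theta$.

Draw $b=\lceil d/\theta\rceil$ Gaussian vectors $W_1,\dots,W_b$ once, in advance. Let $\hat v_j(y)$ be the projection onto the unit ball of $b^{-1}\sum_lf(y+\sigma_{j-1}W_l)W_l$. Then $\E\|\hat v_j(y)-v_j(y)\|^2\le d/b\le\theta$ for every $y$. Let $\psi$ clip its argument to $[-a,a]$, where $a=\sqrt{2\ln(1/\theta)}$. For a standard Gaussian $Z$,
\[
\E(Z-\psi(Z))^2=2\int_0^\infty t^2\varphi(a+t)\,dt\le e^{-a^2/2}=\theta .
\]
Applying $\psi$ to each coordinate, define
\[
\tilde g=\eps+\sum_{j=1}^J\sqrt\theta\,\langle\hat v_j(Y_{j-1}),\psi(Z^j)\rangle .
\]
Replacing $v_j$ by $\hat v_j$, and then $Z^j$ by $\psi(Z^j)$, each changes the $j$th term by at most $\theta$ in $L^2$. Thus $(\tilde g-\eps)-(f_J-f_0)$ is a sum of $J$ martingale differences, each of $L^2$ norm at most $3\theta$. Its $L^2$ norm is at most $3\theta\sqrt J\le3\xi$. With \eqref{eq:start} and \eqref{eq:end}, this gives
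\begin{equation}\label{eq:tilde}
\E(\tilde g-f(X))_+\le(\eps-\gamma(S))_++5\xi .
\end{equation}

\emph{Stopping.} Add up $\tilde g$ one coordinate of $z$ at a time, starting from $\eps$. The partial sums form a martingale with steps of size at most $\Delta=a\sqrt\theta$. Since $\nu\ge8\ln(1/\xi)$, we have $\Delta^2=2\xi^2\ln(\nu/\xi^2)/\nu\le4\xi^2$. Stop as soon as the partial sum lies outside $[\Delta,1-\Delta]$, and let $g$ be the final value. Then $g\in[0,1]$, so $g$ is a substitute. Write $f=f(X)$ and consider three cases.
\begin{itemize}
\item If $g<\Delta$, then $g(1-f)\le\Delta$.
\item If $\Delta\le g\le1-\Delta$, then $g=\tilde g$ and $g(1-f)\le(\tilde g-f)_+$.
\item If $g>1-\Delta$, then $g(1-f)\le(1-\tilde g)+(\tilde g-f)_+$. By optional stopping, $1-\tilde g$ has conditional mean at most $\Delta$ on this event.
\end{itemize}
By \eqref{eq:tilde}, $\E[g(1-f)]\le(\eps-\gamma(S))_++7\xi$, and $7\xi/\eps=\eta/4$.

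\emph{The attack.} The profile at $z$ needs $f$ only at the points $Y_{j-1}+\sigma_{j-1}W_l$. These are known before any answer arrives, so they form one epoch. Their number is $Jb=O(d\nu^3/\xi^4)$. Run Lemma~\ref{lem:core} and output $\overline{X(z')}$, which is within $\|z'-z\|+1$ of $x$. If it lies outside the allowed radius, output $x$ instead. The claim follows from \eqref{eq:win}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
Part (a) is contained in Lemma~\ref{lem:gauss}.

\emph{Part (b).} We use one step of stochastic localization \cite{Eld13}. Put $C_P=C_P(\mu)$ and $\sigma=\sqrt{C_P}/(\eps\eta)$. The adversary draws $Y=x+\sigma W$ with $W\sim\gamma$. Let $\phi(Y)=\Pr[x\in S\mid Y]-\mu(S)$ and $\chi(v)=\E\,\phi(v+\sigma W)$. Then $\nabla\chi(v)=\sigma^{-1}\E[\phi(v+\sigma W)W]$, so Bessel's inequality gives $\E_\mu\|\nabla\chi\|^2\le\sigma^{-2}\E\phi^2$. Hence
\[
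\E\phi^2=\Cov_\mu(\1_S,\chi)\le\tfrac12\sqrt{C_P\,\E_\mu\|\nabla\chi\|^2}\le\frac{\sqrt{C_P}}{2\sigma}\sqrt{\E\phi^2}.
\]
It follows that $\E(\eps-\Pr[x\in S\mid Y])_+\le\E|\phi|\le\eps\eta/2$.

Given $Y$, the law of $x$ has a density $e^{-V}$ with $V(v)-\|v\|^2/(2\sigma^2)$ convex. Caffarelli's contraction theorem \cite{Caf00} states that every such law is the image of $\gamma$ under a $\sigma$-Lipschitz map, namely the Brenier map $\Theta_Y$. The adversary samples a Gaussian $\tilde x$ conditioned on $\Theta_Y(\tilde x)=x$. It applies Lemma~\ref{lem:gauss} to $\tilde x$ and the set $\Theta_Y^{-1}(S)$, which has Gaussian measure $\Pr[x\in S\mid Y]$, and maps the result through $\Theta_Y$. Averaging over $Y$ gives success probability at least $P_{k,m}-\eta$ at radius $O(\sigma\sqrt\Lambda)$.

\emph{Part (c).} Put $\xi=\eps\eta/2$, $b=\lceil2\log_2(1/\xi)\rceil$ and $n=bd$. As in \cite{BEMN25}, we place each coordinate of $x$ among fresh samples. Draw $z\sim\gamma$ in $\R^n$, and read the signs in its $l$th block of $b$ coordinates as an address. Form a table whose $l$th row has $2^b$ entries, with $x_l$ at that address and independent samples of the $l$th marginal elsewhere. The table is independent of $z$. For $z'\in\R^n$, let $X(z')$ be the vector of entries addressed by $z'$, and put $f(z')=\1_S(X(z'))$.

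Let $f_i$ be the conditional mean of $f(z)$ given the table and $z_{\le i}$. Then $\E f_0=\mu(S)$. Two independently addressed vectors share each entry with probability $2^{-b}$, and are otherwise independent. Their covariance under $\1_S$ is $\Var f_0$. In the Hoeffding decomposition of $\1_S$, a component of order $l\ge1$ contributes $2^{-bl}$ times its variance. So $\Var f_0\le2^{-b}\le\xi^2$, and $\E(\eps-f_0)_+\le\xi$.

Write $f_i=f_{i-1}+v_i\sgn z_i$, where $|v_i|\le\min(f_{i-1},1-f_{i-1})$. Draw $\lceil(n/\xi)^2\rceil$ uniform strings $w\in\{\pm1\}^n$ in advance, and let $\hat v_i$ be the average of $w_if(z_{<i},w_{\ge i})$ over them. Then $\E|\hat v_i-v_i|\le\xi/n$. Define $g_0=\eps$ and $g_i=g_{i-1}+c_i\sgn z_i$, where $c_i$ is $\hat v_i$ clipped to absolute value at most $\min(g_{i-1},1-g_{i-1})$. Then $g=g_n$ is a substitute, and its profile takes one epoch of $O(n^3/\xi^2)$ queries.

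Let $e_i=g_i-f_i$. Clipping is $1$-Lipschitz in the value and in the threshold, so $|c_i-v_i|\le|\hat v_i-v_i|+|e_{i-1}|$. Averaging over the sign of $z_i$ gives
\[
\E_{z_i}|e_i|=\max(|e_{i-1}|,|c_i-v_i|)\le|e_{i-1}|+|\hat v_i-v_i| .
\]
Thus $\E|e_n|\le\E|e_0|+\xi$. Since $\E e_n=\E e_0$, we obtain
\[
\E[g(1-f)]\le\E(e_n)_+\le\E(e_0)_++\xi/2\le3\eps\eta/4 .
\]
Run Lemma~\ref{lem:core} and output $X(z')$, or $x$ if $X(z')$ is too far. The Hamming distance from $X(z')$ to $x=X(z)$ is at most the number of sign changes. Now \eqref{eq:win} proves (c).

\emph{The Poisson bound.} Put $\lambda'=m(1-p)$, so that $\lambda-\lambda^2/(2m)\le\lambda'\le\lambda$. Since $\binom{m+r-1}r\ge m^r/r!$,
\[
P_{k,m}\ge e^{-(\lambda-\lambda')}\Pr[\Poi(\lambda')\le k]\ge\pi_k(\eps)-\frac{\lambda^2}{2m}.\qedhere
\]
\end{proof}

\subsection{Security of the ensemble}

In this subsection $\beta,\zeta,u,s,D,L$ are as in Construction~\ref{con:main}.

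\begin{lemma}\label{lem:split}
A random split of scale $\ell$ separates $q,q'\in\Gamma$ with probability at most $\|q-q'\|/\ell$. If $\|q-q'\|\ge2\ell$, it separates them with probability at least $3/16$.
\end{lemma}

\begin{proof}
Given $w$, the probability of separation is $\min(1,|\langle w,q-q'\rangle|/\ell)$. The upper bound follows from $\E|\langle w,q-q'\rangle|\le\|q-q'\|$, and the lower bound from Lemma~\ref{lem:signs}(b).
\end{proof}

The next lemma says that distant queries do not help to change a random binary classifier near $x$.

\begin{lemma}\label{lem:local}
Let $h$ be a random binary classifier of scale $\ell$, let $x\in\Gamma$, and let $r\le\min(\sqrt d,4\ell/L)$. Suppose an algorithm makes at most $k$ epochs of at most $Q$ queries to $h$, all at lattice points farther than $4\ell$ from $x$. It then lists at most $(k+1)Q$ lattice points within distance $r$ of $x$. The probability that some listed point $q$ has $h(q)\ne h(x)$ is at most $\beta$.
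\end{lemma}

\begin{proof}
Fix the algorithm's coins. Let each query reveal all splits and leaf signs on its paths through the trees, which only helps the algorithm. Conditioned on the transcript, the unrevealed splits and signs remain independent and uniform. Let $\mathcal N$ be the set of lattice points within distance $r$ of $x$. Then $|\mathcal N|\le(2r/\kappa+1)^d\le(5d)^d$, so $|\mathcal N|e^{-u}\le\beta/4$.

\emph{Step 1: few leaves of any nearby point are revealed.} Fix $q\in\mathcal N$ and one tree. Define the \emph{progress} in that tree as the greatest depth of a node on the path of $q$ that some query has visited. Initially it is $-1$. Suppose it equals $a<D$ before an epoch. The node of depth $a+1$ on the path of $q$ is then determined by the transcript, and nothing in its subtree has been revealed. A new query is at distance at least $2\ell$ from $q$. To visit the node of depth $a+1+i$ on that path, it must stay with $q$ through $i$ fresh splits.

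By Lemma~\ref{lem:split}, the gain $I$ in progress during the epoch satisfies $\Pr[I\ge i+1]\le Q(13/16)^i$, conditioned on the past. Hence, conditionally,
\[
\E e^{I/10}\le1+Q\sum_{i\ge0}e^{(i+1)/10}(13/16)^i\le12Q .
\]
This also holds if $a=D$. The queries of an epoch are determined by the past, so the gains in different trees are conditionally independent. For any fixed set of $u$ trees, the total gain $I_{\rm tot}$ over all epochs therefore satisfies $\E e^{I_{\rm tot}/10}\le(12Q)^{ku}$. The probability that the leaf of $q$ is visited in all $u$ trees is at most
\[
\bigl((12Q)^ke^{-D/10}\bigr)^u\le(es)^{-u}.
\]
Take a union bound over the at most $s^u$ sets of trees and over $\mathcal N$. Except with probability $\beta/4$, every $q\in\mathcal N$ has fewer than $u$ revealed leaves.

\emph{Step 2: nearby points share most leaves with $x$.} Let $W(q)$ count the trees in which $q$ and $x$ reach different leaves. For fixed $q\in\mathcal N$, this happens in each tree independently with probability at most $Dr/\ell$. By Lemma~\ref{lem:count} and a union bound, except with probability $\beta/4$,
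\[
W(q)\le2sDr/\ell+u\qquad\text{for all }q\in\mathcal N .
\]

\emph{Step 3: the vote hardly changes.} Condition on the transcript and on all splits. This determines the list and the events of Steps 1 and 2, and we suppose that both events hold. For a listed $q$, the difference $V(q)-V(x)$ is a signed sum of $2W(q)$ distinct leaf signs. At most $2u$ of them have been revealed, and the others are independent and uniform. By Lemma~\ref{lem:signs}(a), except with probability $2e^{-\zeta}$,
\[
|V(q)-V(x)|\le2u+2\sqrt{W(q)\zeta}\le\Delta:=4u+\sqrt{8sD\zeta r/\ell},
\]
where we used $\zeta\le u$. A union bound over the list costs $2(k+1)Qe^{-\zeta}=\beta/4$.

If these bounds hold and a listed point has $h(q)\ne h(x)$, then $|V(x)-\vartheta|\le\Delta$. Unconditionally, $V(x)$ is a sum of $s$ uniform signs, and its possible values are spaced by $2$. By Lemma~\ref{lem:signs}(c), this last event has probability at most
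\[
\frac{\Delta+1}{\sqrt s}\le\frac{5u}{\sqrt s}+\sqrt{\frac{32D\zeta}L}\le\frac\beta8+\frac\beta8 .
\]
The four exceptional probabilities sum to at most $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:secure}]
Replace $x$, the queries and the output by their roundings. Let $\mathcal B_j$ be the closed ball of radius $r_j$ around $x$. Since $r_m\ge2R\ge R+1$, the output lies in $\mathcal B_m$. Regard the output as the only point of epoch $k+1$.

Let $t_j$ be the first epoch $t\le k$ that contains a point $q\in\mathcal B_{j-1}$ with $h_1(q)=\dots=h_{j-1}(q)=1$. Put $t_j=k+1$ if there is no such epoch. Call level $j$ \emph{broken} if some point $q\in\mathcal B_j$ from epochs $1,\dots,t_j$ has $h_j(q)\ne h_j(x)$.

Each level is broken with probability at most $\beta$. To see this, consider an algorithm that samples all the classifiers other than $h_j$ and simulates the adversary. It can recognize epoch $t_j$ before making any query of that epoch to $h_j$. In earlier epochs it needs $h_j$ only outside $\mathcal B_{j-1}$, that is, farther than $4\ell_j$ from $x$. At epoch $t_j$ it stops and lists all points of $\mathcal B_j$ submitted so far, including those of that epoch. Since $r_j=4\ell_j/L$, Lemma~\ref{lem:local} applies.

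Suppose that no level is broken and that the adversary wins. Consider any $j$ with $h_j(x)=0$. Then $h_j$ rejects every point of $\mathcal B_j$ submitted up to and including epoch $t_j$. The output lies in $\mathcal B_j$ and is accepted, so $t_j\le k$. For $j'>j$ we have $\mathcal B_{j'-1}\subseteq\mathcal B_j$, so $t_{j'}>t_j$. The levels that reject $x$ thus have distinct times in $\{1,\dots,k\}$, and there are at most $k$ of them.

The number of levels that reject $x$ is $\Bin(m,1-p')$. This is within $m/\sqrt s\le\eta/(80d)$ of $\Bin(m,1-p)$ in total variation. Adding $m\beta=\eta/2$ for the broken levels proves the first claim.

For the second claim, $\E\mu(S)=(p')^m$, which lies in $[p^m,p^m+m/\sqrt s]$. Two points at distance at least $\sqrt d$ are at distance at least $\sqrt d-1\ge2\ell_1$ after rounding. By Lemma~\ref{lem:split}, they share a leaf in some tree with probability at most $ms(13/16)^D\le ms\,e^{-D/5}\le m/s\le1/d$. Given the splits, each point is accepted with probability $(p')^m$, and the two events are independent if no leaf is shared. So their covariance is at most $1/d$. Averaging over $X$ and $X'$ gives the variance bound.
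\end{proof}

\subsection{The Poisson law}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Fix $\eta\in(0,1/4)$, and let $m=\lceil\lambda^2/\eta\rceil$. For large $d$, the budgets $Q_d$ and $R_d$ exceed the requirements of Theorem~\ref{thm:attack}(b), or of part (c) for the cube. Hence $\liminf\val\ge\pi_k(\eps)-2\eta$.

For the other direction, use Construction~\ref{con:main} with $Q=Q_d$ and $p=(\eps+\eta)^{1/m}$. Let the classifier give a wrong label on $S$ and the true label elsewhere. By \eqref{eq:L}, the protected Euclidean radius is $d^{1/2-o(1)}$, which eventually covers $R_d$. On the cube, Hamming distance $R_d$ is Euclidean distance $2\sqrt{R_d}$, which is also covered.

Put $a=\ln(1/p)\le\lambda/m$. A Bernoulli variable of mean $1-p$ can be written as $\min(1,\Poi(a))$, and $\Pr[\Poi(a)\ge2]\le a^2/2$. Therefore
\[
\Pr[\Bin(m,1-p)\le k]\le\pi_k(\eps+\eta)+\lambda^2/(2m).
\]
By Theorem~\ref{thm:secure}, every adversary wins with probability at most $\pi_k(\eps+\eta)+2\eta$.

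It remains to enforce $\mu_d(S)\ge\eps$. In the log-concave case, the hypotheses imply $C_P(\mu_d)=o(d)$. The variable $\|X-X'\|$ has second moment $2d$. Its variance is at most $2C_P(\mu_d)$, because the Poincar\'e inequality tensorizes. Chebyshev's inequality gives $\Pr[\|X-X'\|<\sqrt d\,]\to0$. On the cube the same limit follows from Hoeffding's inequality. By Theorem~\ref{thm:secure}, $\mu_d(S)\to\eps+\eta$ in probability.

Conditioning the key on $\mu_d(S)\ge\eps$ therefore changes every winning probability by $o(1)$, uniformly over adversaries. So $\limsup\val\le\pi_k(\eps+\eta)+2\eta$. Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Probability inequalities}

\begin{lemma}\label{lem:signs}
Let $w$ be uniform on $\{\pm1\}^n$, let $v\in\R^n$, and let $t>0$.
\begin{enumerate}
\item[(a)] $\Pr[|\langle w,v\rangle|>\sqrt{2t}\,\|v\|]\le2e^{-t}$.
\item[(b)] $\Pr[|\langle w,v\rangle|\ge\|v\|/2]\ge3/16$.
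\item[(c)] The sum $\sum_iw_i$ takes each value with probability at most $n^{-1/2}$.
\end{enumerate}
\end{lemma}

Part (a) is Hoeffding's inequality. Part (b) is the Paley--Zygmund inequality for $\langle w,v\rangle^2$, using $\E\langle w,v\rangle^4\le3\|v\|^4$. Part (c) is the standard bound on the central binomial coefficient.

\begin{lemma}\label{lem:count}
Let $I_1,\dots,I_n$ be indicator variables adapted to a filtration, and let $q_i$ be the conditional mean of $I_i$ given the past. Then $\Pr[\sum_iI_i>2\sum_iq_i+t]\le e^{-t}$.
\end{lemma}

\begin{proof}
The conditional mean of $e^{I_i-2q_i}$ is $(1+(e-1)q_i)e^{-2q_i}\le1$. Iterate over $i$ and apply Markov's inequality.
\end{proof}

\end{document}
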